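# THE PRICE OF A WIDER SUPPORT: A SHARP THRESHOLD FOR ADAPTIVE HL-GAUSSIAN ON FIXED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive HL-Gaussian widens the support of a categorical critic to reduce its projection error, and relies on training to keep the cross-entropy small. Rescaling a scalar critic is free, because its last layer can absorb the change. We determine the worst-case cost for a linear softmax head on fixed features, as the number of bins $m$ grows. Suppose that some head has excess cross-entropy at most $m^{-a}$ and log-probabilities at least $-m^b$, and that the targets stay well inside the support. After a dilation by a fixed factor below $\sqrt{1+a/b}$, the cross-entropy-optimal head still has vanishing error relative to the support width. After a dilation by any larger fixed factor, it can be asymptotically constant. We also find the phase boundary when the bin width and the bandwidth change separately, each up to $\log m$. Sharper labels postpone the collapse to a widening of order $\sqrt{\log m}$, and no further. Finally, we give a closed-form correction of the head, and a one-step task in which minimizing the projection error over a bounded range of dilations ruins a near-optimal policy.

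## 1 Introduction

Value functions are increasingly trained by classification. In HL-Gaussian (Imani & White, 2018; Farebrother et al., 2024), each Bellman target is converted into a Gaussian histogram, which a softmax head fits by cross-entropy (CE). The histogram needs a support interval. *Adaptive HL-Gaussian*, cited below as [AHL], learns this interval. That paper bounds the squared Bellman error by a CE term plus a projection error, starts from a small interval, and enlarges it by descending the projection error. Its Appendix B.3 expects sufficient training to make the excess CE small.

However, the two terms are coupled. Enlarging the interval moves the atoms and broadens every label, so it changes the function that the network must represent. For scalar critics, Pop-Art (van Hasselt et al., 2016) solves this problem with a last-layer update that preserves all outputs. A categorical version of Pop-Art would be the natural improvement to [AHL].

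In this study, we determine how far such an improvement can go. We keep the features fixed and allow any new last layer.

(i) Outputs cannot be preserved in general. For dilation factors between $1$ and $3/2$, no correction has a smaller worst-case error over all inputs than leaving the weights unchanged (Proposition 3.1).

(ii) For features that fit the old labels well, with interior targets, retraining the head has a sharp threshold as $m\to\infty$. Below it, the values are always recovered. Above it, they can be lost entirely (Theorem 3.1).

(iii) Interpolating the logits and raising the temperature gives an explicit correction. For point-sampled Gaussian labels and $b\ge1$, it attains the optimal loss exponent for widenings below the threshold. For the bin-integrated labels of [AHL], our upper bound has an additional constant term (Theorem 3.2).

(iv) In a two-action task with fixed features, the objective of [AHL], minimized over a bounded range of dilations, selects a support beyond the threshold (Corollary 4.1).

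## 2 Preliminaries

**HL-Gaussian labels.** Let $m=2n+1$. A *configuration* $(w,\sigma)$ has atoms $wj$ for $|j|\le n$, bins of width $w$ centered at the atoms, and support $[-\xi,\xi]$ with $\xi=wm/2$. With $N$ standard normal, the label of a target $\mu$ gives bin $j$ the mass
$$\Pr\big(\mu+\sigma N\in\text{bin }j\ \big|\ |\mu+\sigma N|\le\xi\big).$$
The *projection error* is the mean of the label minus $\mu$.

We choose units so that the old configuration is $(1,\alpha)$, with $\alpha\ge1/2$ fixed. Its labels are $p(\mu)$. The labels of the new configuration $(w,\sigma)$ are $p'(\mu)$. Since [AHL] fixes $m$ and $\sigma/w$, its changes of $\xi$ are *$\lambda$-dilations*, $(w,\sigma)=(\lambda,\lambda\alpha)$.

**Heads and losses.** An *instance* is a finitely supported distribution of pairs $(x,\mu)$, where $x$ is a feature vector of any dimension. A *head* has logits $l=Wx+\beta$, prediction $q=\operatorname{softmax}(l)$ and value $Q=\sum_j wj\,q_j$. Its *loss* is the excess cross-entropy
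$$L(q)=\mathbb E\,\mathrm{KL}(p'\Vert q).$$
A minimizer exists and its predictions are unique (Lemma B.2). We denote them by $q^*$ and $Q^*$.

**Well-fitted instances.** Fix $a,b>0$, and put $\delta=m^{-a}$ and $B=m^b$. An instance is *well fitted* if:

- some head satisfies $\mathbb E\,\mathrm{KL}(p\Vert q)\le\delta$ for the old labels, with all $q_i\ge e^{-B}$;
- all targets satisfy $|\mu|\le\min(1,w)\,n/2$.

By Pinsker's inequality, that head has mean squared value error $O(m^2\delta+1)=o(m^2)$ on the old support. The second condition makes truncation negligible in both configurations.

Throughout, $m\to\infty$ with $a,b,\alpha$ fixed. Constants $c,C>0$ and asymptotic terms may depend on these parameters and on the sequence of configurations. They do not depend on the instance.

## 3 Main Results

### 3.1 Output Preservation under Dilation

A dilation with unchanged weights multiplies every value by $\lambda$. For moderate dilations, this is exactly minimax optimal.

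**Proposition 3.1.** *Let $\lambda\ge1$. Keeping the weights of a head under a $\lambda$-dilation changes its value by at most $(\lambda-1)n$. Conversely, let $Q$ be the old value of the head $l(x)=x$ on $\mathbb R^m$. The value $Q'$ of any head on the dilated support satisfies*
$$\sup_{x\in\mathbb R^m}|Q'(x)-Q(x)|\ge\min(\lambda-1,\tfrac12)\,n .$$

This concerns arbitrary heads on all inputs. The next section asks only for accuracy on the data, and only for features that already fit their labels.

### 3.2 Relationship between Value Error and the New Support

Let $c\le w\le\log m$ and $0<\sigma\le\log m$. Assume that the limits
$$\omega=\lim\frac{w}{2\alpha\sqrt{2\log m}},\qquad \lambda=\lim\frac\sigma\alpha$$
exist in $[0,\infty]$. Define $\omega_*(\infty)=-\infty$, and for finite $\lambda$,
$$\omega_*(\lambda)=\min_{0\le t\le b}\big(\sqrt{a+t}-\lambda\sqrt t\big)=
\begin{cases}\sqrt{a(1-\lambda^2)},&\lambda^2\le \frac b{a+b},\\[2pt] \sqrt{a+b}-\lambda\sqrt b,&\text{otherwise.}\end{cases}\tag{1}$$

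**Theorem 3.1.** *Under these assumptions:*

*(i) If $\omega<\omega_*(\lambda)$, every well-fitted instance satisfies*
$$\mathbb E(Q^*-\mu)^2=O\big(m^2/\sqrt{\log m}\big).$$

*(ii) If $\omega>\omega_*(\lambda)$, there are well-fitted instances with $m$ features and $O(m\log^2m)$ states such that*
$$\mathbb E\mu=0,\qquad \mathbb E\mu^2=\Theta(m^2),\qquad \mathbb E(Q^*)^2=O(m^2/\log m).$$
*In particular, $\mathbb E(Q^*-\mu)^2=(1+o(1))\operatorname{Var}\mu$.*

**Remark 1.** Exact labels have log-probabilities down to order $-m^2$, so $b=2$ is a natural choice. With $\delta=1/m$, the critical dilation is then $\sqrt{3/2}\approx1.22$.

The mechanism lies in the tails of the labels. Far from the target, the old loss barely penalizes a very negative logit, so the features may contain rare deep spikes there. Broader labels make those spikes expensive, and a linear head can avoid them only by nearly discarding the features. Yet the features in our construction determine the target exactly, since $\mu=\arg\max_i x_i$.

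> **Key Finding.** For fixed, well-fitted features and $m\to\infty$: (i) A fixed dilation has $\omega=0$, so the rule $\sigma\propto\xi$ of [AHL] has critical widening factor exactly $\sqrt{1+a/b}$. (ii) Among configurations with $w,\sigma\le\log m$, the largest critical widening factor is $(2+o(1))\,\alpha\sqrt{2\log(1/\delta)}$. It is attained as $\sigma\to0$.

### 3.3 A Closed-Form Correction

The following correction for a $\lambda$-dilation needs no data. Each new logit is an affine function of the old logits, so only $W$ and $\beta$ change.

---

**Algorithm 1** Tempered Interpolation of the Head

1: For each $j$ with $|\lambda j|\le n$, write $\lambda j=i+s$ with $i\in\{-n,\dots,n-1\}$ and $s\in[0,1]$. Set
$$l'_j=\lambda^{-2}\Big[(1-s)\,l_i+s\,l_{i+1}+\frac{s(1-s)}{2\alpha^2}\Big].$$
2: For every other $j$, set $l'_j=\lambda^{-2}l_0-m$.

---

**Theorem 3.2.** *Fix a dilation factor $\lambda>0$. Put $\theta=\min(1,\lambda^{-2})$ and $\Gamma=\delta^{\theta}B^{1-\theta}$.*

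*(i) Let $b\ge1$. On every well-fitted instance, Algorithm 1 turns the fitted head into a head with*
$$L\le\Gamma m^{o(1)}+C_\lambda\alpha^{-4},$$
*where $C_\lambda$ depends only on $\lambda$.*

*(ii) Let $\lambda\ge1$. There are well-fitted instances on which every head has $L\ge\min(1,\Gamma m^{-o(1)})$.*

*Both parts also hold if the old and new labels are point-sampled, that is, proportional to $\exp(-(wj-\mu)^2/2\sigma^2)$. The term $C_\lambda\alpha^{-4}$ is then absent.*

For point-sampled labels, $b\ge1$ and $1\le\lambda<\sqrt{1+a/b}$, the worst-case optimal loss is therefore
$$\delta^{1/\lambda^2}B^{1-1/\lambda^2}m^{\pm o(1)},$$
whereas shrinking the support keeps it at most $\delta m^{o(1)}$. For bin-integrated labels, the two bounds match only up to the additive term. Theorem 3.1 has no such gap.

## 4 Evaluation of the Projection Objective

The objective of [AHL] can itself cross the threshold. Consider a one-step task with fixed features and one head per action. The data follow the state distribution, with uniformly chosen actions.

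**Corollary 4.1.** *Fix $\Lambda>\sqrt{1+a/b}$. There are two-action tasks with rewards of size $O(n)$ such that:*

*(i) on the old support, the greedy policy of the CE-optimal heads has expected regret $o(n)$;*

*(ii) for every dilation $\lambda\in[1,2\Lambda]$ that minimizes the mean squared projection error over this range, the greedy policy of the CE-optimal heads has expected regret at least $(1/64-o(1))n$.*

The widening is triggered by one rare state, at which both actions pay the same reward.

## 5 Conclusion and Future Work

On fixed features, reducing the projection error by widening the support can destroy the value estimate, even when the head is then trained to optimality. We located the boundary at which this becomes possible and showed how far a different bandwidth can move it. These results are asymptotic and worst-case. They do not show that a deep network trained end to end will fail. They show that, beyond the threshold, a guarantee needs feature learning or a stronger assumption than well-fittedness.

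Two questions remain open: whether the additive term in Theorem 3.2 is necessary, and how the threshold changes for labels with heavier tails.

## References

[AHL] *Adaptive HL-Gaussian: A Value Function Learning Method with Dynamic Support Adjustment.* Manuscript.

A. Ayoub, D. Szepesvári, A. Bakhtiari, C. Szepesvári, D. Schuurmans. Rectifying regression in reinforcement learning. arXiv:2510.00885, 2025.

J.-Y. Chang, T. Osa, T. Harada. Learning the supports for categorical critic in reinforcement learning. arXiv:2607.01880, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

J. Farebrother et al. Stop regressing: Training value functions via classification for scalable deep RL. *ICML*, 2024.

G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

E. Imani, M. White. Improving regression performance with distributional losses. *ICML*, 2018.

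E. Imani, K. Luedemann, S. Scholnick-Hughes, E. Elelimy, M. White. Investigating the histogram loss in regression. *JMLR*, 2026.

V. Sevetlidis. Loss-shift transfer via Bayes quotients. arXiv:2606.13178, 2026.

H. van Hasselt, A. Guez, M. Hessel, V. Mnih, D. Silver. Learning values across many orders of magnitude. *NeurIPS*, 2016.

# A Related Work

**Histogram losses and learned supports.** Imani et al. (2026) bound the discretization bias of HL-Gaussian and bound the prediction error by a KL divergence. Ayoub et al. (2025) remove the bias of a binned loss by reparameterization. [AHL] and Chang et al. (2026) derive upper bounds on the Bellman error and use them to learn the support. Both keep $m$ and $\sigma/w$ fixed. Their bounds take the CE term as given. We determine how its smallest attainable value, and the resulting critic, respond to a change of support.

**Rescaling and transfer.** The closest earlier result is Proposition 1 of van Hasselt et al. (2016), which shows that a linear output layer absorbs any invertible affine change of normalization. Our question is its categorical counterpart. Sevetlidis (2026) shows that frozen features can fail under a new loss because they have discarded information. Our features retain the target, and the obstruction comes from the linear head. Softening a softmax by temperature is standard (Hinton et al., 2015). Lemma B.2 is a form of the Pythagorean identity for exponential families (Csiszár, 1975).

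# B Proofs

## B.1 Proof of Proposition 3.1

The first claim follows from $|Q|\le n$. For the second, let $\varepsilon$ be the supremum. Assume $\varepsilon<n/2$, since otherwise there is nothing to prove.

Let $W_j$ be the rows of the new head. Let $\mathcal H$ be the union of the hyperplanes $(W_j-W_{j'})^\perp$ over pairs with $W_j\ne W_{j'}$. Off $\mathcal H$, the limit $F(x)=\lim_{s\to\infty}Q'(sx)$ exists and is locally constant. If $x\notin\mathcal H$ has a unique largest coordinate $i$, then $Q(sx)\to i$, so $|F(x)-i|\le\varepsilon$.

Let $|i-i'|\ge n$, and consider the wall on which $x_i=x_{i'}$ exceeds all other coordinates. At a point of the wall outside $\mathcal H$, the value $F$ would be within $\varepsilon$ of both $i$ and $i'$. This is impossible, so the wall lies in $\mathcal H$. The wall is relatively open in $\{x_i=x_{i'}\}$, so this hyperplane is one of those forming $\mathcal H$. Thus some row difference is a nonzero multiple of the difference of the coordinate vectors $i$ and $i'$.

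The pairs with $|i-i'|\ge n$ form a connected graph on $\{-n,\dots,n\}$. Hence the row differences span a space of dimension $m-1$, and the $m$ rows are affinely independent. In particular, $W_n\cdot x$ is strictly the largest on a nonempty open set. At a generic point of this set, $\lambda n=F(x)\le n+\varepsilon$. $\square$

## B.2 Basic Estimates

Write $\psi(s)=e^s-1-s\ge0$ and $\mathrm{CE}(p,q)=-\sum_i p_i\log q_i$. Let $\mathrm{Ent}$ denote entropy.

**Lemma B.1.** *Let $p,q$ be positive probability vectors, $e_i=\log(q_i/p_i)$ and $D=\mathrm{KL}(p\Vert q)$. Then, for every index $i$ and set $S$,*
$$D=\sum_ip_i\psi(e_i),\qquad -e_i\le1+D/p_i,\qquad q(S)\le2p(S)+2D.\tag{2}$$
*If $q$ is proportional to a positive vector $v$, then $D\le\sum_ip_i\psi(\log(v_i/p_i))$.*

*Proof.* The identity follows by expansion. The two inequalities in (2) follow from $\psi(s)\ge-s-1$ and $e^s\le2+2\psi(s)$. The last claim follows from $\log\sum v_i\le\sum v_i-1$. $\square$

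**Lemma B.2.** *An optimal head exists and its predictions are unique. Moreover, $\mathbb Eq^*=\mathbb Ep'$, and $\mathbb E\,\mathrm{KL}(q^*\Vert q)=L(q)-L(q^*)$ for every head $q$.*

*Proof.* The centered logit vectors that heads produce on the instance form a finite-dimensional linear space. Since the labels are positive, $L$ is strictly convex and coercive on it. At the minimizer, $\mathbb E\sum_j(p'_j-q^*_j)l_j=0$ for the logits $l$ of every head. Logits that do not depend on $x$ give the first identity. The logits $l^*-l$ give the second. $\square$

The old label is $p_i=k(i-\mu)/Z$, where $k(u)=\Pr(|\alpha N-u|\le\frac12)$. For our targets, $c\le Z\le C$. The kernel $k$ is even and decreasing in $|u|$, and
$$k(u)\ge c\,e^{-(|u|+1/2)^2/2\alpha^2},\qquad \sum_{i:\,|i-\mu|\ge r}k(i-\mu)\le C\,e^{-(r-1/2)_+^2/2\alpha^2}.\tag{3}$$
The same facts hold for point-sampled labels, with $k$ the density of $\alpha N$.

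## B.3 Proof of Theorem 3.1(i)

By (1), the limits $\omega$ and $\lambda$ are finite, and
$$\omega^2\le\Psi:=\max_{0\le t\le b}\big[(\omega+\lambda\sqrt t)^2-t\big]<a .$$
In particular, $\sigma=O(1)$ and $w=O(\sqrt{\log m})$. Let $q$ be the fitted old head. Define $e_i$ and $D$ at each state as in Lemma B.1, so that $\mathbb ED\le\delta$.

**A comparison head.** Call $j$ *inner* if $|wj|\le n$, and *outer* otherwise. For inner $j$, let $i(j)$ be an integer nearest to $wj$. Each integer is used $O(1)$ times. Define $q^\circ$ by the logits $l_{i(j)}$ for inner $j$ and $l_0-m$ for outer $j$. Then $q^\circ\propto v$, where $v_j=q_{i(j)}$ or $v_j=e^{-m}q_0$, respectively.

Fix a state. Let $j_0$ index a new atom nearest to $\mu$, at distance $d\le w/2$. Put $P=\sum_{j\text{ inner}}p_{i(j)}$. By (2) and (3),
$$m^{-\omega^2-o(1)}\le p_{i(j_0)}\le P\le Ce^{-(d-1)_+^2/2\alpha^2},\qquad\sum_jv_j\le C(P+D).\tag{4}$$

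**Its loss is $O(\sqrt{\log m})$.** Outer bins have label mass at most $e^{-cm^2}$ and satisfy $-\log q_j^\circ\le B+m+C$. They contribute $o(1)$ to the cross-entropy. For inner $j$, we use (2), (4) and $-e_i\le B$ to obtain
$$-\log q_j^\circ\le C+\frac DP+\log\frac P{p_{i(j)}}+\min\Big(B,\frac D{p_{i(j)}}\Big).\tag{5}$$
All four terms are nonnegative, and $\mathbb E[D/P]=o(1)$.

Let $wJ$ be the point of $w\mathbb Z$ nearest to $\mu+\sigma N$. Then $p'_j\le2\Pr(J=j)$, so it suffices to average (5) over $J$ on the event that $J$ is inner. We have
$$|wJ-\mu|\le d+2\sigma|N|,\qquad |wJ-\mu|\le w/2+\sigma|N|.$$
By the first inequality, the third term of (5) is at most
$$C+\frac{(d+2\sigma|N|+1)^2-(d-1)_+^2}{2\alpha^2}.$$
Its expectation is $O(1+d)=O(\sqrt{\log m})$.

For the fourth term, write $|N|=\sqrt{2t\log m}$. The event $t>b$ has probability at most $1/B$, so it contributes at most $1$. For $t\le b$, the second inequality and (3) give, uniformly in $t$,
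$$1/p_{i(J)}\le m^{(\omega+\lambda\sqrt t)^2+o(1)}\le m^{\Psi+t+o(1)} .$$
The density of $N$ is at most $m^{-t}$, and the range of integration has length $O(\sqrt{\log m})$. This part contributes at most $Dm^{\Psi+o(1)}$, whose expectation is $o(1)$. Since KL is at most cross-entropy, $L(q^\circ)=O(\sqrt{\log m})$.

**The optimal head concentrates.** Let $S=\{j:|wj-\mu|>\log m\}$ and $\varepsilon=(a-\omega^2)/2$. By (2) and (3), $\sum_{j\in S}v_j\le C(D+\delta)$.

With probability at least $1-m^{-\varepsilon}$, we have $D\le\delta m^\varepsilon$. On this event $D\le p_{i(j_0)}$, so (2) gives $v_{j_0}\ge e^{-2}p_{i(j_0)}$. Therefore $q^\circ(S)\le m^{-\varepsilon+o(1)}$ on this event. By data processing,
$$\mathrm{KL}(q^*\Vert q^\circ)\ge q^*(S)\log\frac1{q^\circ(S)}-\log2 .$$
Lemma B.2 now yields $\mathbb Eq^*(S)=O(1/\sqrt{\log m})$. It also yields $\mathbb Eq^*(\text{outer})\le e^{-cm^2}$. By Jensen's inequality,
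$$\mathbb E(Q^*-\mu)^2\le\log^2m+4n^2\,\mathbb Eq^*(S)+(wm)^2e^{-cm^2},$$
which proves the claim. $\square$

## B.4 Proofs of Theorem 3.1(ii) and Theorem 3.2(ii)

**The instance.** Fix $t\in(0,b]$ and put
$$H=\tfrac12m^t,\qquad R=\big\lceil\alpha\sqrt{2(a+t)\log m}\,\big\rceil+1,\qquad R_0=\lceil\log m\rceil,$$
$$K=\lceil\log^2m\rceil,\qquad M=\lfloor\min(1,w)\,n/4\rfloor,\qquad\rho=\log^{-4}m.$$
Define the bump $g(u)=(\log k(u)-\log k(R_0))_+$. It vanishes for $|u|\ge R_0$, and $G:=\sum_{u\in\mathbb Z}g(u)=O(\log^3m)$.

Features are indexed by $|i|\le n$. There are two kinds of states.

- *Ordinary states* share probability $1-\rho$ equally. There is one for each integer $|\mu|\le M$, with $x_i=g(i-\mu)$.
- *Spiked states* share probability $\rho$ equally. There is one for each pair of integers $(\mu,r)$ with $|\mu|\le2M$ and $R\le|r-\mu|\le3K$, with $x_i=g(i-\mu)-H\mathbf 1\{i=r\}$.

In both cases the target is $\mu$. Thus $\mathbb E\mu=0$ and $\mathbb E\mu^2=\Theta(m^2)$. We write $\mathbb E_0$ for the average over ordinary states.

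**The instance is well fitted.** The head $l=x$ predicts $q\propto v$, where
$$v_i=\max\{k(i-\mu),k(R_0)\}\,e^{-H\mathbf 1\{i=r\}}.$$
The last factor is absent at ordinary states. By (3), at every state,
$$\mathrm{KL}(p\Vert q)=\sum_ip_i\log\frac{k(i-\mu)}{v_i}+\log\frac{\sum_iv_i}Z\le\frac{Hk(R)+mk(R_0)}Z=o(\delta).$$
Also, $-\log q_i\le H+O(\log^2m)\le B$ for large $m$.

**A bound for every new head.** Since $w,\sigma\le\log m$, the label $p'(\mu)$ puts mass at least $1-\rho$ on the atoms within distance $K$ of $\mu$. Let $\tilde p(\mu)$ be the label conditioned on those atoms, and let $\bar p=\mathbb E_0\tilde p$. The vector $\bar p$ is symmetric and supported on $|wj|\le M+K$. Its entries are at most $CK/m$. Let $y_j$ be an integer nearest to $wj$.

**Lemma B.3.** *Suppose that $p'_j(y_j\pm R)\ge\eta>0$ for both signs and every $j$ in the support of $\bar p$. Then every head satisfies*
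$$\mathbb E_0\mathrm{CE}(\tilde p,q)\ge\mathrm{Ent}(\bar p)+\mathbb E_0\mathrm{KL}(\bar p\Vert q)-m^{-t+o(1)}\Big(\frac{L(q)}\eta+\log\frac e\eta\Big).\tag{6}$$

*Proof.* Subtracting $\sum_j\bar p_jl_j(x)$ from every logit does not change $q$. We may therefore assume that $\sum_j\bar p_jl_j(x)=0$ for all $x$. Then $\sum_j\bar p_j\beta_j=0$. Some logit is always nonnegative, so $-\log q_j\ge-l_j$. Furthermore,
$$\mathbb E_0\mathrm{CE}(\tilde p,q)=\mathrm{Ent}(\bar p)+\mathbb E_0\mathrm{KL}(\bar p\Vert q)-\mathbb E_0\sum_j\tilde p_jl_j.\tag{7}$$

For $j$ in the support of $\bar p$, let $A_j=\max_{|i-y_j|\le2K}W_{ji}$. If $\mu$ is an integer with $|\mu-y_j|\le K+1$, the whole bump around $\mu$ lies in this window. Since $g\ge0$,
$$\sum_iW_{ji}\,g(i-\mu)\le GA_j.\tag{8}$$
Hence the subtracted term in (7) satisfies
$$\mathbb E_0\sum_j\tilde p_jl_j\le\sum_j\bar p_j(\beta_j+GA_j)=G\sum_j\bar p_jA_j.\tag{9}$$

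The spiked states control this sum. Let $r$ attain the maximum defining $A_j$. Put $\mu=y_j-R$ if $r\ge y_j$, and $\mu=y_j+R$ otherwise. Then $s_j=(\mu,r)$ is a spiked state. By (8), its $j$-th logit is at most $\beta_j-(H-G)A_j$.

Let $D_j$ be $\mathrm{KL}(p'\Vert q)$ at $s_j$. Applying (2) there gives
$$(H-G)A_j-\beta_j\le-\log q_j\le\log(e/\eta)+D_j/\eta.\tag{10}$$
Each spiked state has probability at least $c\rho/(mK)$. It equals $s_j$ for only $O(1)$ indices $j$, because $w\ge c$. Consequently,
$$\sum_j\bar p_jD_j\le CK^2L(q)/\rho=m^{o(1)}L(q).$$
Average (10) against $\bar p$, which cancels the biases. Substituting the result into (9) and (7) proves (6), since $G/(H-G)\le m^{-t+o(1)}$. $\square$

*Proof of Theorem 3.1(ii).* By (1) and continuity, we can choose $0<t'<t\le b$ with $\omega+\lambda\sqrt{t'}>\sqrt{a+t}$. Use the instance with this $t$. For large $m$,
$$R+\tfrac12\le\tfrac w2+\sigma\sqrt{2t'\log m}.$$
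So bin $j$ comes within $\sqrt{2t'\log m}$ standard deviations of $y_j\pm R$. Its width is at least $c/\log m$ standard deviations. Lemma B.3 therefore applies with $\eta=m^{-t'-o(1)}$.

The uniform prediction shows that $L(q^*)\le\log m$. For $q^*$, the error term in (6) is thus at most $m^{t'-t+o(1)}$.

The constant head that predicts $(1-\rho)\bar p_j+\rho/m$ has expected cross-entropy at most $\mathrm{Ent}(\bar p)+O(\rho\log m)$. Indeed, the spiked states and the discarded label tails have total mass at most $2\rho$, and every negative log-probability is at most $\log(m/\rho)$. Since $p'\ge(1-\rho)\tilde p$, optimality gives
$$(1-\rho)^2\,\mathbb E_0\mathrm{CE}(\tilde p,q^*)\le\mathbb E\,\mathrm{CE}(p',q^*)\le\mathrm{Ent}(\bar p)+O(\rho\log m).$$
Together with (6) and $\mathrm{Ent}(\bar p)\le\log m$, this yields
$$\mathbb E_0\mathrm{KL}(\bar p\Vert q^*)=O(\log^{-3}m).$$
The mean of $\bar p$ is zero, so Pinsker's inequality gives $(Q^*)^2\le2(wn)^2\,\mathrm{KL}(\bar p\Vert q^*)$. The spiked states contribute at most $\rho(wn)^2$ to $\mathbb E(Q^*)^2$. As $w\le\log m$, we conclude that $\mathbb E(Q^*)^2=O(m^2/\log m)$. $\square$

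*Proof of Theorem 3.2(ii).* The construction and Lemma B.3 apply to both kinds of labels. Take $t=b$. Under a dilation, $p'_j(\mu)\propto k(j-\mu/\lambda)$, so (3) permits $\eta=m^{-(a+b)/\lambda^2-o(1)}$.

Suppose that $L(q)\le1$. The labels have entropy $O(1)$, so the left side of (6) is $O(1)$. On the other hand, $\mathrm{Ent}(\bar p)\ge\log(m/(CK))\to\infty$. The error term in (6) must therefore exceed $1$. Hence $L(q)\ge\eta\,m^{b-o(1)}=\Gamma m^{-o(1)}$. $\square$

## B.5 Proof of Theorem 3.2(i)

Write $k(u)=k(0)\exp(-u^2/2\alpha^2+h(u))$. For point-sampled labels, $h=0$. For bin-integrated labels, $h(u)=\log\mathbb Ee^{uT/\alpha^2}$, where $T$ is $\alpha N$ conditioned on $[-\frac12,\frac12]$. Symmetry, boundedness and Hoeffding's lemma give
$$0\le h(u)\le\min\Big(\frac{|u|}{2\alpha^2},\frac{u^2}{8\alpha^4}\Big).\tag{11}$$

Let $q,e_i,D$ refer to the fitted old head. Put $\tau=\lambda^{-2}$ and $u_j=j-\mu/\lambda$, so that $p'_j=k(u_j)/Z'$. Replacing $l_i$ by $\log q_i$ in Algorithm 1 shifts all new logits equally. After this replacement, set
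$$v_j=\frac{k(0)}{Z'}\Big(\frac Z{k(0)}\Big)^{\tau}e^{l'_j}.$$
By Lemma B.1, it suffices to bound $\sum_jp'_j\psi(\log(v_j/p'_j))$.

Choose $R_1=C\sqrt{\log m}$ so large that both labels put mass at most $m^{-a-b-2}$ farther than $R_1-1$ from $\mu$. Call $j$ *near* if $|\lambda j-\mu|\le R_1$, and *far* otherwise.

**Far indices.** Each term is at most $v_j+Cp'_j(B+m)$. The second summands total $O(\delta)$, as do the $v_j$ from line 2 of the algorithm. For the remaining far indices, $v_j\le C(q_i^\theta+q_{i+1}^\theta)$. Each old index occurs $O(1)$ times. By Hölder's inequality, (2) and $m\le B$, their sum is at most
$$Cm^{1-\theta}\,q\big(\{i:|i-\mu|>R_1-1\}\big)^\theta\le CB^{1-\theta}(D+\delta)^\theta.\tag{12}$$

**Near indices.** The identity
$$(1-s)(i-\mu)^2+s(i+1-\mu)^2=(\lambda j-\mu)^2+s(1-s)$$
gives $\log(v_j/p'_j)=\Delta_j+\tau\bar e_j$, where
$$\bar e_j=(1-s)e_i+se_{i+1},\qquad\Delta_j=\tau\big[(1-s)h(i-\mu)+sh(i+1-\mu)\big]-h(u_j).$$
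We separate the two terms using
$$\psi(y+z)\le y^2e^{2|y|}+2e^{|y|}\psi(z).\tag{13}$$
To verify (13), expand $\psi(y+z)=\psi(y)+e^y\psi(z)+(e^y-1)z$. Then apply $|z|\le\sqrt{2\psi(z)}+\psi(z)$ and
$$|e^y-1|\sqrt{2\psi(z)}\le\tfrac12(e^y-1)^2+\psi(z).$$

For point-sampled labels, $\Delta_j=0$. For bin-integrated labels, take $J$ as in Section B.3. Since $\alpha\ge\frac12$, we have $|u_J|+1\le\alpha(|N|+3)$. When $J$ is near, (11) gives
$$|\Delta_J|\le C_\lambda\min\{(|N|+3)^2/\alpha^2,\ |N|+3\}.$$
Therefore
$$\sum_{j\text{ near}}p'_j\Delta_j^2e^{2|\Delta_j|}\le C_\lambda\alpha^{-4}.\tag{14}$$

For the second term of (13), convexity gives $\psi(\tau\bar e_j)\le\psi(\tau e_i)+\psi(\tau e_{i+1})$. For either neighbor $i$ of a near index $j$, both $\log p'_j$ and $\tau\log p_i$ equal $-u_j^2/2\alpha^2+O(\sqrt{\log m})$. Also, $|\Delta_j|=O(\sqrt{\log m})$. Hence $p'_je^{|\Delta_j|}\le m^{o(1)}p_i^\tau$. We claim that
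$$p_i^\tau\psi(\tau e_i)\le CD^\theta B^{1-\theta}.\tag{15}$$
There are three cases.

- If $e_i\ge2$, then $q_i\le2p_i\psi(e_i)\le2D$. The left side is at most $q_i^\tau\le q_i^\theta\le(2D)^\theta$.
- If $e_i<2$ and $\tau\le1$, then $\psi(\tau e_i)\le\psi(e_i)\le B$, because $e_i\ge-B$. The left side is at most $(p_i\psi(e_i))^\tau B^{1-\tau}$.
- If $e_i<2$ and $\tau>1$, then $\psi(\tau e_i)\le C\psi(e_i)$ and $p_i^\tau\le p_i$. The left side is at most $CD$.

There are $m^{o(1)}$ near indices. Combining (12)–(15) and using $\mathbb ED^\theta\le\delta^\theta$ proves the theorem. $\square$

## B.6 Proof of Corollary 4.1

Take the instance of Section B.4 with $t=b$ and $M=\lfloor n/4\rfloor$. It is the same for all dilations $\lambda\ge1$. At each state, a risky action pays $\mu$ and a safe action pays $n/8$.

Add one state of probability $1/m$, rescaling the other probabilities. At this state both actions pay $\Lambda n$. Give it a private indicator feature. Its logits are then unconstrained, so it does not affect the optimal predictions elsewhere. On the original states, the optimal safe head fits its constant label exactly, and its value is $n/8+O(1)$ for every $\lambda\in[1,2\Lambda]$.

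At $\lambda=1$, the optimal risky head has loss at most $\delta$ on the original states. Its mean absolute value error is therefore $o(n)$. The added state causes no regret. This proves (i).

At $\lambda=2\Lambda$, all rewards lie in the middle half of the support, so the mean squared projection error is $O(1)$. For fixed $\varepsilon>0$ and $\lambda\le\Lambda-\varepsilon$, the added state alone contributes at least $\varepsilon^2n^2/m\to\infty$. Thus every minimizer satisfies $\lambda\ge\Lambda-o(1)$.

Along any convergent subsequence of minimizers, the proof of Theorem 3.1(ii) applies with $t=b$. The risky value is then below $n/10$ with probability $1-o(1)$, and the greedy policy selects the safe action there. Its regret is at least
$$\mathbb E_0(\mu-n/8)_+-o(n)=n/64-o(n).$$
Every subsequence of minimizers has a convergent subsequence, so (ii) follows. $\square$
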